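# On the Memory of ε-Optimal Plans in Continuous Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Schäl [10] studied a stationary decision model with Borel state space whose data are measurable in the state and continuous in the action. His existence theorems rest on a tail condition, his Assumption B: the expected positive reward earned after stage $n$ tends to zero, uniformly over the plans. If this condition holds and the optimal return is bounded and measurable, then some deterministic Markov plan is ε-optimal at all initial states. If the action sets are also compact, a stationary plan is optimal ([10], Theorem 6.4). In this paper we determine how much of the past a plan must remember when the tail condition is dropped.

We allow a plan to know the present state and the stage $n$, and to keep a memory with $m_n$ possible values at that stage. Markov plans are the case $m_n\equiv1$. As in [10], all plans are Borel measurable. We retain the continuity and action space assumptions of [10]. We suppose that the total expected positive reward is bounded and that the optimal return is bounded and measurable. Our result is that every such model has ε-optimal plans with memory $(m_n)$, for all $\varepsilon>0$, if and only if

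$$\sum_{n=1}^\infty \frac1{m_n}<\infty .$$

Thus a memory of order $n\log^2 n$ always suffices, and one of order $n\log n$ does not.

The necessity is shown by one example, which serves for all sequences $(m_n)$. It has finite action sets, finitely supported transition probabilities and non-negative rewards, and its optimal return is 1 at every non-terminal state. If the series diverges, every plan with memory $(m_n)$, randomized or not, earns arbitrarily little from suitable non-terminal states. The action sets of the example are of unbounded size. A variant with two actions defeats every memory of order $n$.

For countable state spaces the tail condition is not needed. Ornstein [7] obtained ε-optimal stationary plans in the positive bounded case, and van der Wal [13] obtained ε-optimal Markov plans for rewards of either sign. Schäl and Sudderth [11] proved the uniform adequacy of Markov plans in Borel models whose transition law is dominated by a fixed measure. The closest negative result is that of Blackwell and Ramakrishnan [1], who followed a non-Borel example in [7] with a Borel problem in which stationary plans are not uniformly adequate. We know of no earlier positive bounded Borel model that has ε-optimal plans but no Markov ones. In games with an opponent, Kiefer, Mayr, Shirmohammadi and Totzke [4] showed that a clock and a finite memory can be worthless. Memory that grows with time was studied for the Big Match in [2].

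The sufficiency proof stores a rounded promise of future return. Promised returns as a state variable are familiar from contract theory [12], and they are rounded for algorithmic purposes in [6]. The necessity proof has two parts. Section 4 shows that a sequence chosen from too few alternatives cannot keep descending in the presence of a small noise. Sections 5 and 6 construct a model in which one must keep descending in order to be paid, and in which a measurable plan cannot read its previous choice off the present state.

## 2. The Decision Model

We use the model $(S,A,D,q,\beta,r)$ of [10].

(i) The state space $S$ and the action space $A$ are Borel subsets of Polish spaces.

(ii) The Borel set $D\subset S\times A$ contains the graph of a measurable map. Its section $D_s$ consists of the actions admissible at $s$.

(iii) The transition law $q$ is a transition probability from $D$ to $S$.

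(iv) The discount factor $\beta\geq0$ and the reward $r$ are measurable on $D\times S$. Moreover $\beta$ is bounded and $\bar r(s,a)=\int q(s,a,dt)\,r(s,a,t)$ exists.

"Measurable" means Borel measurable, and $\mathbb N=\{1,2,\dots\}$. A plan $\pi=(\pi_n)$ chooses an admissible action $a_n$ by a transition probability $\pi_n$ from the history $(s_1,a_1,\dots,s_n)$. Put

$$\Gamma_n=\prod_{\nu<n}\beta(s_\nu,a_\nu,s_{\nu+1}),\qquad r_n=\Gamma_n\,r(s_n,a_n,s_{n+1}).$$

As functions of the initial state, define

$$I_\pi^n=E_\pi\sum_{\nu\le n}r_\nu,\qquad I_\pi=E_\pi\sum_{\nu}r_\nu,\qquad v^*=\sup_\pi I_\pi,\qquad W_n=\sup_\pi E_\pi\sum_{\nu\ge n}r_\nu^+ .$$

A plan is *ε-optimal* if $I_\pi\ge v^*-\varepsilon$ on all of $S$.

Let $m=(m_n)$ be a sequence of positive integers. A *plan with memory $m$* uses auxiliary variables $z_n\in\{0,\dots,m_n-1\}$. It draws $z_1$ given $s_1$, draws $a_n$ from a law $\varphi_{n,z_n}(s_n,\cdot)$, and draws $z_{n+1}$ given $(s_n,z_n,a_n,s_{n+1})$. All these draws use transition probabilities, which may depend on $n$. The plan is deterministic if they are all degenerate.

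The lower bound will hold for a larger class. We say that $\pi$ has *width $m$* if there are admissible transition probabilities $\varphi_{n,z}$ from $S$ to $A$ such that, for every history,

$$\pi_n(s_1,a_1,\dots,s_n,\cdot)\ \text{ is a convex combination of }\ \varphi_{n,z}(s_n,\cdot),\quad 0\le z<m_n. \tag{2.1}$$

The weights may depend on the entire history. A plan with memory $m$ generates the same process of states and actions as a plan of width $m$: take as weights the conditional law of $z_n$ given the history.

## 3. Continuity and Boundedness Assumptions

The first two assumptions are those of [10].

**Assumption A.** Either all $D_s$ are compact, or all $D_s$ are closed and $A$ is locally compact. Some countable set $A'\subset A$ has a dense trace on every $D_s$.

**Assumption C.** For all $s,t$, the real functions $\bar r(s,\cdot)$ and $\beta(s,\cdot,t)$ are continuous on $D_s$, and $a\mapsto q(s,a,\cdot)$ is continuous in total variation.

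Assumption B of [10] requires $W_1<\infty$ and $W_n\to0$. In its place we use

**Assumption B₀.** $W_1$ is bounded, and $v^*$ is bounded and measurable.

The measurability of $v^*$ is necessary for the existence of ε-optimal plans for all $\varepsilon>0$. For $r\ge0$ it follows from Theorem 6.3a of [10].

For bounded measurable $u$ put

$$Lu(s,a)=\bar r(s,a)+\int q(s,a,dt)\,\beta(s,a,t)\,u(t),\qquad Uu(s)=\sup_{a\in D_s}Lu(s,a).$$

Under Assumptions A, B₀ and C we have the following facts, none of which uses $W_n\to0$.

**(F1)** $Uu$ is measurable. If it is finite and $\eta>0$, there is a measurable $f$ with $f(s)\in D_s$ and $Lu(s,f(s))\ge Uu(s)-\eta$ ([10], Lemma 5.2 and Theorem 3.2c).

**(F2)** $Uv^*=v^*$ (Hinderer [3]; see also [9], Theorem 7.1). The same optimality equation for the reward $r^+$ gives $E_\pi[\Gamma_nW_1(s_n)]\le W_1(s_1)$, where $W_1$ is universally measurable.

**(F3)** $I_\pi^n\to I_\pi$, by monotone convergence for the positive and the negative parts.

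## 4. A Descent Inequality

Let $g(x)=\frac{15}{16}(1-x^2)^2$ for $|x|\le1$, and $g(x)=0$ otherwise. This is a continuously differentiable probability density with mean zero and variance less than one, and $\int_{-1}^1 g'^2/g=10$. Two probability measures are called *$\eta$-close* if they differ by at most $\eta$ on every measurable set.

**Lemma 4.1.** *Let $n+1<N$ and $\delta_\nu\in(0,1]$. Let $X_n,\dots,X_N$ take values in $[0,1]$ and be adapted to a filtration $(\mathfrak F_\nu)$. Let $\xi_\nu$ have density $g$, be $\mathfrak F_{\nu+1}$-measurable, and be independent of $\mathfrak F_\nu$.*

*For $n<\nu<N$ let $Q_\nu$ be a fixed set of at most $m_\nu$ probability measures on $[0,1]$. Suppose that the conditional law of $X_\nu$ given $\mathfrak F_{\nu-1}$ and $\xi_{\nu-1}$ is almost surely $\eta$-close to a convex combination of members of $Q_\nu$. Then*

$$P\big(X_{\nu+1}\le X_\nu+\delta_\nu\xi_\nu\ \text{ for } n\le\nu<N\big)\le 8\Big(\sum_{n<\nu<N}\frac{\delta_\nu}{\sqrt{m_\nu}}\Big)^{-1/2}+N\eta .$$

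*Proof.* Let $G_N$ be the indicator of $[0,\infty)$, and define backwards

$$H_\nu(x)=\int G_{\nu+1}(x+\delta_\nu t)\,g(t)\,dt\quad(n\le\nu<N),$$

$$G_\nu(x)=\max_{\mu\in Q_\nu}\int_{(-\infty,x]}H_\nu\,d\mu\quad(n<\nu<N).$$

These functions are non-decreasing with values in $[0,1]$, and $G_\nu\le H_\nu$. By backward induction, the conditional probability given $\mathfrak F_\nu$ that the inequalities with indices $\nu,\dots,N-1$ all hold is at most $H_\nu(X_\nu)+(N-\nu)\eta$.

The function $G_\nu$ vanishes on $(-\infty,0)$ and has a constant value $p_\nu$ on $[1,\infty)$. Hence $H_\nu$ rises from $0$ at $-1$ to its maximum $p_{\nu+1}$ at $2$, and $p_\nu\le p_{\nu+1}$. It remains to estimate $p=p_{n+1}$, and we may assume $p>0$.

Put $\Psi(G)=\int_{-\infty}^2G^2\,dx$. Fix $n<\nu<N$ and write $H=H_\nu$, $\delta=\delta_\nu$, $\bar p=p_{\nu+1}$. For $|t|\le1$ we have

$$\int_{-\infty}^2G_{\nu+1}(x+\delta t)^2dx=\Psi(G_{\nu+1})+\delta t\bar p^{\,2}.$$

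Since $g$ has mean zero, it follows that

$$\Psi(G_{\nu+1})-\Psi(H)=\int_{-\infty}^2\operatorname{Var}G_{\nu+1}(x+\delta\xi_\nu)\,dx .$$

The function $H$ is continuously differentiable, with

$$\delta H'(x)=-\int\big(G_{\nu+1}(x+\delta t)-H(x)\big)g'(t)\,dt .$$

As in the Cramér–Rao bound, Schwarz's inequality gives $\delta^2H'(x)^2\le10\operatorname{Var}G_{\nu+1}(x+\delta\xi_\nu)$. Therefore

$$\Psi(G_{\nu+1})-\Psi(G_\nu)\ge\int_{-\infty}^2\Big(\frac{\delta^2H'^2}{16}+H^2-G_\nu^2\Big)dx\ge\frac\delta2\int_{-\infty}^2H'\sqrt{H^2-G_\nu^2}\,dx. \tag{4.1}$$

Let $\gamma=\bar p/(8m_\nu)$. For $\mu\in Q_\nu$, call $x$ *$\mu$-tight* if

$$H(x)\ge\bar p/2\quad\text{and}\quad\int_{(-\infty,x]}H\,d\mu\ge H(x)-\gamma .$$

At such a point $\mu((-\infty,x])\ge1-\gamma/H(x)\ge\frac12$. If $x<x'$ are both $\mu$-tight, then

$$H(x')-\gamma\le\int_{(-\infty,x']}H\,d\mu\le H(x')-\tfrac12\big(H(x')-H(x)\big),$$

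so $H(x')-H(x)\le2\gamma$. The values of $H$ at all tight points thus lie in a union $J$ of at most $m_\nu$ intervals, of total length at most $\bar p/4$.

If $H(x)\in[\bar p/2,\bar p]\setminus J$, then $G_\nu(x)\le H(x)-\gamma$, and so

$$H(x)^2-G_\nu(x)^2\ge\gamma H(x)\ge\frac{\bar p^{\,2}}{16m_\nu}.$$

The integral of $H'$ over these $x$ is the length of $[\bar p/2,\bar p]\setminus J$, which is at least $\bar p/4$. Now (4.1) and $\bar p\ge p$ yield

$$\Psi(G_{\nu+1})-\Psi(G_\nu)\ge\frac{\delta_\nu\,p^2}{32\sqrt{m_\nu}} .$$

We sum over $n<\nu<N$ and use $\Psi(G_N)=2$. This gives $p^2\sum\delta_\nu/\sqrt{m_\nu}\le64$. ∎

## 5. The Ultrafilters $\mathcal V_\sigma$ and $\mathcal W_n$

Put $k_n=n^2$. The sets $C_n$ of *tickets* of stage $n$ are the smallest sets with the following two properties:

- $C_n$ contains the *blank* ticket $*$.
- If $\ell\in\mathbb N$ and $c\in C_{n+1}^{k_{n+1}}$, then $(\ell,c)\in C_n$.

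A ticket is thus a finite labelled tree, and $C_n$ is countable. The entries of $c$ have smaller height than $(\ell,c)$. Elements of $C_n^{k_n}$ are called *rows* of stage $n$, and elements of $\mathbb N^{n-1}$ are called *addresses* of stage $n$. Appending $\ell$ to the address $\sigma$ gives the address $\sigma\ell$.

For an ultrafilter $\mathcal V$ we write $(\mathcal V c)\,P(c)$ if $\{c:P(c)\}\in\mathcal V$. These quantifiers commute with negation and conjunction, so a finite string of them again defines an ultrafilter. A quantifier whose variable does not occur may be deleted. The ultrafilter on $k$-tuples defined by $(\mathcal Vc_1)\cdots(\mathcal Vc_k)$, in this order, is denoted by $\mathcal V^k$.

We fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. The next lemma gives a notion of typical ticket under which a typical ticket consists of typical tickets, although every ticket is finite.

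**Lemma 5.1.** *There are ultrafilters $\mathcal V_\sigma$ on $C_n$, for $n\in\mathbb N$ and $\sigma\in\mathbb N^{n-1}$, such that for all $B\subset C_n$*

$$B\in\mathcal V_\sigma\iff(\mathcal U\ell)\,(\mathcal V_{\sigma\ell}^{k_{n+1}}c)\ \ (\ell,c)\in B. \tag{5.1}$$

*Proof.* Write $B[\ell]=\{c:(\ell,c)\in B\}$, and let $k$ stand for the appropriate $k_{n+1}$. Consider families $\mathcal F=(\mathcal F_\sigma)$ of proper filters, ordered by componentwise inclusion. Define $\Phi\mathcal F$ by

$$B\in(\Phi\mathcal F)_\sigma\iff(\mathcal U\ell)\ \big[\,B[\ell]\in\mathcal V^k\text{ for every ultrafilter }\mathcal V\supset\mathcal F_{\sigma\ell}\,\big].$$

This is again a family of proper filters, and $\Phi$ is monotone. The relation $\mathcal F\subset\Phi\mathcal F$ holds for the trivial filters and is preserved by unions of chains. By Zorn's lemma there is a maximal family $\mathcal F$ with this property. Since $\Phi\mathcal F$ has the property too, $\mathcal F=\Phi\mathcal F$. It suffices to show that every $\mathcal F_\sigma$ is an ultrafilter.

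We shall use the following observation. If $E\in\mathcal V^k$, there are countably many members of $\mathcal V$, called *witnesses*, such that $E\in\mathcal V'^k$ for every ultrafilter $\mathcal V'$ containing them. This follows by induction on $k$. Take the set of those $c_1$ whose section of $E$ lies in $\mathcal V^{k-1}$, together with witnesses for these countably many sections.

Call a set *$\tau$-positive* if its complement is not in $\mathcal F_\tau$. Let $B$ be $\sigma$-positive. For every address $\tau$ extending $\sigma$ we construct $\tau$-positive sets $B_0^\tau\supset B_1^\tau\supset\cdots$, where $B_0^\tau$ contains all tickets of the stage of $\tau$. We start with $B_j^\sigma=B$ for $j\ge1$.

Suppose the sets for $\tau$ are given. Because $\mathcal F=\Phi\mathcal F$, positivity means that for each $j$

$$(\mathcal U\ell)\ \big[\,B_j^\tau[\ell]\in\mathcal V^k\text{ for some ultrafilter }\mathcal V\supset\mathcal F_{\tau\ell}\,\big].$$

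For each $\ell$, let $j(\ell)$ be the largest $j\le\ell$ for which such a $\mathcal V$ exists; $j=0$ always qualifies. Since $\mathcal U$ is non-principal, $(\mathcal U\ell)\ j(\ell)\ge j$ holds for every $j$. Choose such a $\mathcal V$ for $j(\ell)$, and choose a sequence of witnesses for $B^\tau_{j(\ell)}[\ell]\in\mathcal V^k$. Let $B_j^{\tau\ell}$ be the intersection of the first $j$ witnesses. These sets belong to $\mathcal V$ and are therefore $\tau\ell$-positive.

Let $\mathcal F'_\tau$ be generated by $\mathcal F_\tau$ and the sets $B_j^\tau$ if $\tau$ extends $\sigma$, and let $\mathcal F'_\tau=\mathcal F_\tau$ otherwise. These filters are proper. We have $\mathcal F=\Phi\mathcal F\subset\Phi\mathcal F'$, and the choice of the witnesses gives $B_j^\tau\in(\Phi\mathcal F')_\tau$. Hence $\mathcal F'\subset\Phi\mathcal F'$. By maximality $\mathcal F'=\mathcal F$, so $B\in\mathcal F_\sigma$. ∎

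Let $Y_n$ be the countable set of maps from addresses of stage $n$ to rows of stage $n$ which take the value $(*,\dots,*)$ at all but finitely many addresses. The sets $\{y\in Y_n:y(\sigma)\in B\}$, with $\sigma\in\mathbb N^{n-1}$ and $B\in\mathcal V_\sigma^{k_n}$, have the finite intersection property. Let $\mathcal W_n$ be an ultrafilter containing them. Then

$$(\mathcal W_ny)\ P(y(\sigma))\iff(\mathcal V_\sigma^{k_n}b)\ P(b). \tag{5.2}$$

Let $\Omega_n=Y_n\times Y_{n+1}\times\cdots$, a product of discrete spaces. A *rule* assigns to every finite sequence $(y_n,\dots,y_{\nu-1})$, including the empty one, a set in $\mathcal W_\nu$. A point of $\Omega_n$ *obeys* the rule if each coordinate lies in the set assigned to its predecessors. We call $E\subset\Omega_n$ *large* if it contains all points obeying some rule. The section of $E$ at a finite initial sequence $u$ is denoted by $E_u$.

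Part (d) of the next lemma is a form of results of Louveau [5] and of Purves and Sudderth [8]. We include the short proof.

**Lemma 5.2.** (a) *Large sets are non-empty, and finite intersections of large sets are large.*

(b) *$E\subset\Omega_n$ is large if and only if $(\mathcal W_ny_n)$ $E_{y_n}$ is large.*

(c) *Let $E^0,E^1,\ldots\subset\Omega_n$. If $E^i_u$ is large for every $i$ and every $u$ of length $i$, then $\bigcap E^i$ is large.*

(d) *Every Borel subset of $\Omega_n$ is large or has a large complement.*

*Proof.* Parts (a) and (b) are immediate from the definition. For (c), begin to obey a rule for $E^i_u$ as soon as the first $i$ coordinates $u$ have been chosen. Each coordinate is then subject to only finitely many rules.

For (d), consider the sets $E$ such that every section $E_u$ is large or has a large complement. This class is closed under complements. By (b) it contains the sets depending on finitely many coordinates. Let $E$ be the union of members $E^0,E^1,\dots$ of the class, and suppose that $E$ is not large. We show that its complement is large; the same argument applies to its sections.

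Call $u$ *bad* if $E_u$ is not large. The empty sequence is bad. By (b), the one-step extensions of a bad sequence which are again bad form a member of the relevant ultrafilter. So the set $F$ of points with only bad initial segments is large.

Let $F^i$ consist of the points which lie outside $E^i$ or whose initial segment of length $i$ is not bad. If $u$ is bad, then $E^i_u$ is not large, so its complement is large. Thus (c) applies to the sets $F^i$. The large set $F\cap\bigcap F^i$ is disjoint from $E$. ∎

## 6. The Example

Let $\Delta$ be the Borel set of sequences $\delta\in(0,1]^{\mathbb N}$ with $\sum\delta_\nu^2<\infty$. The set $S_n$ of states of stage $n$ consists of the tuples

$$s=(n,\sigma,b,y,\delta),\qquad\sigma\in\mathbb N^{n-1},\quad b\in C_n^{k_n},\quad y=(y_{n+1},y_{n+2},\dots)\in\Omega_{n+1},\quad\delta\in\Delta .$$

The state space is the disjoint union of the $S_n$ and an absorbing state $\partial$, which has one action and reward zero. We put $A=\mathbb N$, $\beta\equiv1$, and $D_s=\{1,\dots,k_n\}$ for $s\in S_n$. Action $i$ selects the ticket $b_i$, whose *face value* is $i/k_n$.

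(i) If $b_i$ is blank, the face value is paid and the system moves to $\partial$.

(ii) If $b_i=(\ell,c)$, nothing is paid. A variable $\xi_n$ with density $g$ is drawn independently of the past. Put

$$j=j_{n+1}=\#\Big\{i'\in\{1,\dots,k_{n+1}\}:\ \frac{i'}{k_{n+1}}\le\frac i{k_n}+\delta_n\xi_n\Big\},\qquad d=y_{n+1}(\sigma\ell).$$

The system moves to

$$\big(n+1,\ \sigma\ell,\ (c_1,\dots,c_j,d_{j+1},\dots,d_{k_{n+1}}),\ (y_{n+2},\dots),\ \delta\big).$$

We call the first $j$ tickets of the new row *inherited* and the others *fresh*. Neither $i$ nor $j$ is a component of the new state.

Assumptions A and C hold because $A$ is discrete and the sets $D_s$ are finite. The transition probabilities have finite support. At most one reward is paid, so $W_1=v^*\le1$. Assumption B₀ now follows from

**Lemma 6.1.** *$v^*(s)=1$ for all $s\ne\partial$.*

*Proof.* Let $0<\eta<\frac14$. Choose $N$, at least the stage of $s$, with $\sum_{\nu\ge N}\delta_\nu^2\le\eta^3$ and $\sum_{\nu>N}1/k_\nu\le\eta$. Up to and including stage $N$, select the ticket of face value 1. If the process stops during this time, the return is 1.

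Afterwards, if the last ticket selected was $(\ell,c)$, take the largest action $i$ at which the present row agrees with $c$. Take action 1 if there is none. The action at stage $\nu>N$ is then at least $j_\nu$.

By Kolmogorov's inequality, with probability at least $1-\eta$ all partial sums of $\sum_{\nu\ge N}\delta_\nu\xi_\nu$ have modulus at most $\eta$. The selected face values $X_\nu$ satisfy $X_N=1$ and

$$X_{\nu+1}\ge j_{\nu+1}/k_{\nu+1}\ge\min(1,X_\nu+\delta_\nu\xi_\nu)-1/k_{\nu+1}.$$

On the event just described, induction gives

$$1-\frac{j_t}{k_t}\le\max_{N\le u\le t}\Big(-\sum_{u\le\nu<t}\delta_\nu\xi_\nu\Big)+\sum_{N<\nu\le t}\frac1{k_\nu}\le3\eta$$

at each stage $t>N$ that is reached. In particular $j_t\ge1$, so the heights of the selected tickets decrease strictly. A blank is therefore selected eventually, and it pays at least $1-3\eta$. Hence $v^*(s)\ge(1-\eta)(1-3\eta)$. ∎

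We now show that the state typically conceals the choices which led to it. Fix $\delta$, stages $n\le N$, and an address $\sigma$ of stage $n$. A *route* is a sequence

$$e=(i_n,j_{n+1},\dots,i_{N-1},j_N),\qquad 1\le i_\nu\le k_\nu,\quad 0\le j_\nu\le k_\nu .$$

There are finitely many routes. For $y\in\Omega_n$, start at $(n,\sigma,y_n(\sigma),(y_{n+1},\dots),\delta)$ and use the actions $i_\nu$ and the numbers $j_\nu$ of the route. Denote the resulting state by $s^{\sigma,e}(y)\in S_N\cup\{\partial\}$.

**Lemma 6.2.** *Every finite Borel partition of $S_N$ has a member $B$ such that*

$$\{y\in\Omega_n:\ s^{\sigma,e}(y)\in B\text{ for all routes }e\}$$

*is large.*

*Proof.* Call the address and the row of a state its *position*. For a fixed route, whether $s^{\sigma,e}(y)\neq\partial$, and if so its position, depend only on $y_n,\dots,y_N$. We claim that for every set $Z$ of positions of stage $N$,

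$$\begin{aligned}&(\mathcal W_ny_n)\cdots(\mathcal W_Ny_N)\ \big[s^{\sigma,e}(y)\ne\partial\text{ and its position is in }Z\big]\\ &\qquad\iff(\mathcal U\ell_n)\cdots(\mathcal U\ell_{N-1})\,(\mathcal V_\tau^{k_N}b)\ \ (\tau,b)\in Z,\end{aligned} \tag{6.1}$$

where $\tau=\sigma\ell_n\cdots\ell_{N-1}$. The right side does not involve the route.

For $N=n$ the claim is (5.2). To pass from $N$ to $N+1$, let the route be extended by $(i,j)$, let $Z$ be a set of positions of stage $N+1$, and put $k=k_{N+1}$. Let $Z'$ consist of the positions $(\tau,b)$ of stage $N$ for which $b_i$ has the form $(\ell,c)$ and

$$(\mathcal V_{\tau\ell}^kd)\ \ \big(\tau\ell,(c_1,\dots,c_j,d_{j+1},\dots,d_k)\big)\in Z .$$

By (5.2), the left side of (6.1) for $N+1$ and $Z$ is the left side for $N$ and $Z'$. For fixed $\tau$, membership in $Z'$ depends on $b$ only through $b_i$. By (5.1), the statement $(\mathcal V_\tau^{k_N}b)\ (\tau,b)\in Z'$ is therefore equivalent to

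$$(\mathcal U\ell)(\mathcal V_{\tau\ell}^kc)(\mathcal V_{\tau\ell}^kd)\ \ \big(\tau\ell,(c_1,\dots,c_j,d_{j+1},\dots,d_k)\big)\in Z .$$

Deleting the quantifiers of the unused variables leaves $(\mathcal U\ell)(\mathcal V^k_{\tau\ell}b')\ (\tau\ell,b')\in Z$. This proves (6.1).

For a member $B$ of the partition, let $Z_B$ be the set of positions $(\tau,b)$ for which $\{y\in\Omega_{N+1}:(N,\tau,b,y,\delta)\in B\}$ is large. By Lemma 5.2(a) and (d), the finitely many sets $Z_B$ cover all positions. The right side of (6.1) defines an ultrafilter, so it holds for some $Z_B$. For this $B$ and every route $e$, repeated use of Lemma 5.2(b) shows that $\{y:s^{\sigma,e}(y)\in B\}$ is large. It remains to intersect over the routes. ∎

## 7. Plans with Too Little Memory

**Theorem 7.1.** *Let $\sum1/m_n=\infty$, and let $\pi$ be a plan of width $m$ in the model of Section 6. For every $\varepsilon>0$ there is a state $s$ with*

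$$v^*(s)=1\quad\text{and}\quad I_\pi(s)\le\varepsilon .$$

*Proof.* Put $h_n=1+\sum_{\nu\le n}1/m_\nu$ and $\delta_n=1/(h_n\sqrt{m_n})$. By the Abel–Dini theorem,

$$\sum\delta_n^2=\sum\frac1{m_nh_n^2}<\infty,\qquad\sum\frac{\delta_n}{\sqrt{m_n}}=\sum\frac1{m_nh_n}=\infty .$$

Thus $\delta\in\Delta$. For each $n$ choose $N(n)>n+1$ and $\eta_n>0$ such that the bound of Lemma 4.1, with $N=N(n)$ and $\eta=\eta_n$, is at most $\varepsilon2^{-n}$.

We first choose the initial state. For $n<\nu\le N(n)$, partition $S_\nu$ into finitely many Borel sets such that $\varphi_{\nu,z}(s,\cdot)$ and $\varphi_{\nu,z}(s',\cdot)$ are $\eta_n$-close for all $z$ whenever $s,s'$ lie in the same set. This is possible because the $\varphi_{\nu,z}$ of (2.1) are finitely many measurable maps of $S_\nu$ into a finite-dimensional simplex.

For each address $\sigma$ of stage $n$, Lemma 6.2 selects a member $B(n,\sigma,\nu)$ of this partition and a large subset of $\Omega_n$. Let $E(n,\sigma)$ be the intersection of these large sets over $n<\nu\le N(n)$.

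For $y\in\Omega_1$ consider the initial state $s(y)=(1,\emptyset,y_1(\emptyset),(y_2,\dots),\delta)$. The addresses of stage $n$ that can be reached from $s(y)$ form a finite set, which depends only on $y_1,\dots,y_{n-1}$. By Lemma 5.2(a) and (c), there is therefore a point $y$ such that

$$(y_n,y_{n+1},\dots)\in E(n,\sigma)\quad\text{for all $n$ and all reachable addresses $\sigma$ of stage $n$.} \tag{7.1}$$

We take $s=s(y)$. Lemma 6.1 gives $v^*(s)=1$.

Now run $\pi$ from $s$. Let $\mathfrak F_\nu$ be generated by $a_1,\dots,a_\nu$ and $\xi_1,\dots,\xi_{\nu-1}$, and put $X_\nu=a_\nu/k_\nu$. Call $n$ a *renewal* if $n=1$, or if $s_n\ne\partial$ and a fresh ticket is selected at stage $n$. As long as the process has not stopped,

$$\nu+1\text{ is not a renewal}\iff X_{\nu+1}\le X_\nu+\delta_\nu\xi_\nu . \tag{7.2}$$

Condition on the event, belonging to $\mathfrak F_n$, that $n$ is a renewal and that the address at stage $n$ is $\sigma$. The selected ticket is then the corresponding entry of $y_n(\sigma)$, and the other entries of the row have no influence on later states. Hence each later state has the form $s^{\sigma,e}(y_n,y_{n+1},\dots)$ for some route $e$. By (7.1),

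$$s_\nu\in B(n,\sigma,\nu)\qquad\text{for }n<\nu\le N(n).$$

In particular these states differ from $\partial$. Fix one point in each $B(n,\sigma,\nu)$, and let $Q_\nu$ consist of the laws of the face value under the $m_\nu$ measures $\varphi_{\nu,z}$ at that point. By (2.1), the hypotheses of Lemma 4.1 hold with $\eta=\eta_n$. By (7.2), the conditional probability of no renewal among $n+1,\dots,N(n)$ is at most $\varepsilon2^{-n}$.

So $n$ is the last renewal with probability at most $\varepsilon2^{-n}$. Every path on which a reward is paid has a last renewal, and the reward is at most 1. Summing over $n$ gives $I_\pi(s)\le\varepsilon$. ∎

The case $m_n\equiv1$ shows that Theorem 6.4b of [10] fails without $W_n\to0$, for every $\varepsilon<1$ and even if randomized Markov plans are admitted. Two actions already suffice for this and for more.

**Corollary 7.2.** *There is a model satisfying Assumptions A, B₀ and C, with two actions, $\beta\equiv1$, $r\ge0$ and $v^*\le1$, in which every plan with memory $m_n=O(n)$ satisfies $\sup_s\,(v^*(s)-I_\pi(s))=1$.*

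*Proof.* Modify the example so that the action of stage $n$ is spelled out as a binary word of length $\lambda_n=\lceil2\log_2n\rceil+1$, one digit per period. Use a fixed map of these words onto $\{1,\dots,k_n\}$. The digits chosen so far are attached to the state. When the word is complete they are erased, and the reward and transition of Section 6 take place. The optimal return at the original states is unchanged.

For an initial state in $S_1$, stage $n$ begins in period $t_n=1+\lambda_1+\dots+\lambda_{n-1}=O(n\log n)$. The state and the memory in period $t_n$ determine the conditional law of the word, in a measurable way. The plan thus induces a plan of width $(m_{t_n})$ in the original example, with the same return on $S_1$. Since $\sum1/m_{t_n}=\infty$, Theorem 7.1 applies, and the state found in its proof lies in $S_1$. ∎

Some measurability of the plans is indispensable in Theorem 7.1. Call two non-terminal states equivalent if they have the same $\delta$ and their sequences $y$ agree from some index on. Each class, together with $\partial$, is a countable set which the process cannot leave. By Ornstein's theorem [7] it carries an ε-optimal stationary plan. Choosing one for each class gives a stationary rule which is ε-optimal everywhere. For $\varepsilon<1$, Theorem 7.1 shows that this rule is not Borel measurable. We make no assertion about universally measurable plans.

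## 8. ε-Optimal Plans

**Theorem 8.1.** *Suppose that Assumptions A, B₀ and C hold and that $\sum1/m_n<\infty$. Then for every $\varepsilon>0$ there is a deterministic ε-optimal plan with memory $m$.*

*Proof.* Write $v=v^*$, and define

$$w_0=-v^-,\qquad w_{k+1}=\max(w_0,Uw_k).$$

By (F1) and (F2), these functions are measurable and $w_0\le w_1\le\dots\le v$.

We first show that $w_k\uparrow v$. For any plan with $I_\pi(s)>-\infty$, induction gives

$$w_k(s)\ge I_\pi^k(s)-E_\pi[\Gamma_{k+1}v^-(s_{k+1})].$$

The continuation of $\pi$ after a given history is a plan, and its return is at most $v(s_{k+1})$. Hence the subtracted term is at most $E_\pi\sum_{\nu>k}r_\nu^-$, which tends to zero. By (F3), $\lim w_k\ge I_\pi$, as required.

For $0\le\rho<1$ define the *promise* and its *rank* by

$$\theta(s,\rho)=\rho\,v^+(s)-v^-(s),\qquad\kappa(s,\rho)=\min\{k\ge0:w_k(s)\ge\theta(s,\rho)\}.$$

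The rank is zero if $v(s)\le0$. Otherwise it is finite because $\theta(s,\rho)<v(s)$. A promise of rank zero is non-positive.

Choose $N\ge2$ and $\varepsilon_n>0$ such that, in the supremum norm,

$$\|W_1\|\sum_{n\ge N}\frac1{m_n}\le\frac\varepsilon2,\qquad\sum_n(1+\|\beta\|)^{n-1}\varepsilon_n\le\frac\varepsilon2 .$$

The plan is defined as follows, with $z_n=0$ for $n<N$.

1. At stage $n$, compute $\kappa_n=\kappa(s_n,z_n/m_n)$. Put $w=w_{\kappa_n-1}$ if $\kappa_n\ge1$, and $w=v$ if $\kappa_n=0$.
2. Choose $a_n$ with $Lw(s_n,a_n)\ge Uw(s_n)-\varepsilon_n$, using a selector from (F1) for each of the countably many possible $w$.
3. If $n+1\ge N$, let $z_{n+1}$ be the largest $z<m_{n+1}$ with $\theta(s_{n+1},z/m_{n+1})\le w(s_{n+1})$. The value $z=0$ always qualifies.

This is a deterministic plan $\pi$ with memory $m$. By step 3, $\kappa_n\ge1$ implies $\kappa_{n+1}\le\kappa_n-1$.

For $n<N$ put $\theta_n=v(s_n)$ and $\alpha_n=0$. For $n\ge N$ put $\theta_n=\theta(s_n,z_n/m_n)$ and $\alpha_n=1/m_n$. With the function $w$ of stage $n$ we have

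$$Uw(s_n)\ge\theta_n,\qquad\theta_{n+1}\ge w(s_{n+1})-\alpha_{n+1}v^+(s_{n+1}).$$

For $\kappa_n=0$ the first inequality follows from $Uv=v$. For $\kappa_n\ge1$ it follows from $w_{\kappa_n}(s_n)\ge\theta_n>w_0(s_n)$. The second is an equality if $n+1<N$, and otherwise follows from step 3 and $w\le v$. Consequently

$$\Gamma_n\theta_n\le E_\pi\big[r_n+\Gamma_{n+1}\theta_{n+1}+e_n\mid s_1,a_1,\dots,s_n\big], \tag{8.1}$$

where

$$e_n=\Gamma_n\varepsilon_n+\alpha_{n+1}\Gamma_{n+1}v^+(s_{n+1})\ge0 .$$

Each $r_n$ is integrable, because $r_n^+$ is integrable and the other terms in (8.1) are bounded. Since $v^+\le W_1$, (F2) gives $\sum_nE_\pi e_n\le\varepsilon$. Summing (8.1), we obtain

$$v(s_1)\le I_\pi^{n-1}(s_1)+E_\pi[\Gamma_n\theta_n]+\varepsilon. \tag{8.2}$$

For $n\ge N$, let $T$ be the first stage $\nu\ge n$ with $\kappa_\nu=0$. Then $T\le n+\kappa_n$ and $\theta_T\le0$. On each event $\{\kappa_n=k\}$ the time $T$ is bounded, so we may apply optional stopping to (8.1) between $n$ and $T$. Summing over $k$ gives

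$$E_\pi[\Gamma_n\theta_n]\le E_\pi\sum_{\nu\ge n}(r_\nu^++e_\nu).$$

The right side is the tail of a convergent series for the single plan $\pi$, so it tends to zero. Now (8.2) and (F3) yield $I_\pi\ge v-\varepsilon$. ∎

**Theorem 8.2.** *For a sequence $m=(m_n)$ of positive integers the following statements are equivalent.*

(a) $\sum1/m_n<\infty$.

(b) *Every model satisfying Assumptions A, B₀ and C has, for every $\varepsilon>0$, a deterministic ε-optimal plan with memory $m$.*

(c) *The model of Section 6 has, for some $\varepsilon<1$, an ε-optimal plan of width $m$.*

*Proof.* Theorem 8.1 shows that (a) implies (b). The example satisfies the three assumptions, and plans with memory $m$ have width $m$, so (b) implies (c). By Theorem 7.1, (c) implies (a). ∎
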